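# Optimal Investment and Dividend Boundaries with a Secured Credit Line and Small Adjustment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of Pierre, Villeneuve and Warin, in which a cash-constrained firm with a secured credit line chooses its dividends and trades productive assets at a proportional cost $\gamma$. These authors characterized the value function as a viscosity solution and left the shape of the control regions open. We assume a convex $C^1$ interest schedule and a bounded, concave, $C^2$ technology that is profitable at small scale. For all sufficiently small $\gamma>0$, we prove that the value function is a classical solution and that the continuation region lies between two increasing Lipschitz curves. Reflection at these curves is optimal and never leads to bankruptcy. The value lost to adjustment costs is of order $\sqrt\gamma$, and we identify its coefficient. Smallness of $\gamma$ cannot be dropped: for every $\gamma\in(0,1)$, this description fails for a steep enough exponential technology.

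*Keywords:* Investment, dividend policy, singular control, free boundary, small transaction costs
*JEL Classification numbers:* C61; G35.
*MSC Classification numbers:* 93E20; 35R35; 91G50.

## 1 Introduction

A firm that cannot issue equity has three ways to absorb a loss: it can spend cash, borrow, or sell productive assets. The models of Jeanblanc and Shiryaev [9] and Radner and Shepp [15] explain why such a firm holds cash. Bolton, Chen and Wang [1] add investment and a credit line under constant returns to scale, so that a single ratio describes the firm. With decreasing returns, size matters as well and the problem has two state variables.

Pierre, Villeneuve and Warin [13] introduced this two-dimensional model. For a firm of fixed size they found the optimal liquidation and dividend thresholds (their Theorem 1). For variable size they characterized the value function as a viscosity solution (their Theorem 2), and they solved the case of costless adjustment when credit is expensive (their Proposition 7). For a positive adjustment cost they computed the control regions numerically, with $\gamma=5\cdot10^{-4}$, and left the proof of their shape open. Their sequel [14] allows finitely many sizes. It proves $C^1$ regularity, assuming that one-sided derivatives exist, and gives partial information on the dividend region.

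The objective of this paper is to solve the two-dimensional problem for a smooth, profitable technology and a small positive adjustment cost. Theorem 1 replaces the viscosity solution by a classical one, identifies the control regions, constructs an optimal strategy and computes the leading-order loss of value. It places no restriction on the size of the credit spread or on the volatility. Corollary 1 gives conditions for the financing patterns observed in [13]. One of these patterns, that the firm never borrows to invest, is false for some parameters. Theorem 2 shows that some restriction on the adjustment cost is necessary. Our bound on $\gamma$ is not explicit, and we do not describe the optimal policy above it.

Mathematically, this is a degenerate singular control problem without an evident concavity. Federico and Pham [5] obtain smooth fit for reversible investment from convexity, and De Angelis, Ferrari and Moriarty [4] show that smooth fit can fail without it. We construct the solution directly. As in Merhi and Zervos [12], we use a family of solutions of linear equations indexed by capacity. As in the transaction cost problem of Dai and Yi [3], the boundaries come from a double obstacle problem for a marginal value. Here this is the ratio of the marginal values of capital and cash, emphasized in [1]. The main work is to prove that the boundaries are monotone, with estimates that are uniform as the firm shrinks to zero and as it starts to borrow. The costless benchmark is related to the reinsurance model of Højgaard and Taksar [7]. Other related work includes Ly Vath, Pham and Villeneuve [11] on switching between two technologies, Chen and Qian [2] on regularity in concave problems, and Jeon, Kim, Park and Reppen [8] on multi-factor reversible investment.

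Small proportional costs usually cause a loss of order $\gamma^{2/3}$ (Shreve and Soner [17], Soner and Touzi [18]). Liu and Muhle-Karbe [10] found the order $\sqrt\gamma$ in a homogeneous portfolio problem with a binding constraint. The gap between the cost of credit and the return on cash has the same effect here.

Section 2 presents the model and Section 3 states the results. Section 4 solves the free boundary problem. Section 5 treats steep technologies. The Appendix contains the analysis of the costless benchmark.

## 2 The Investment Model

Let $X_t$ be the book value of equity and $K_t$ the size of the productive assets. As in [13, Section 5], the firm holds cash $(X_t-K_t)^+$ and owes $(K_t-X_t)^+$ on its credit line. A debt $l$ costs $\alpha(l)$ per unit of time, and we write $a(l)=\alpha(l^+)$. Fix $r,\mu,\sigma>0$, $\gamma\in[0,1)$ and a Brownian motion $B$. The dynamics are
$$
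\begin{aligned}
dX_t&=\beta(K_t)(\mu\,dt+\sigma\,dB_t)-a(K_t-X_t)\,dt-\gamma(dI^+_t+dI^-_t)-dZ_t,\\
dK_t&=dI_t^+-dI_t^-.
\end{aligned}
$$
Dividends $Z$, purchases $I^+$ and sales $I^-$ are adapted, nondecreasing and right-continuous. Bankruptcy occurs at $\tau_0=\inf\{t:X_t\le\gamma K_t\}$. A strategy is admissible if the state stays in $S=\{k\ge0,\ x\ge\gamma k\}$ up to and including $\tau_0$. The shareholders' value is
$$
V^\gamma(x,k)=\sup\,\mathbb E_{x,k}\int_{[0,\tau_0]}e^{-rt}\,dZ_t .
$$

**Assumption 1.** *The function $\alpha$ is convex and $C^1$ on $[0,\infty)$, with $\alpha(0)=0$ and $\alpha'\ge r$.*

**Assumption 2.** *The function $\beta$ is bounded, concave and $C^2$ on $[0,\infty)$, with $\beta(0)=0$, $\beta'>0$ and $\mu\beta'(0)>r$.*

Both assumptions hold throughout. The first is that of [13]. The second asks for more smoothness than their viscosity characterization does, and it covers their exponential technologies when $\mu\beta'(0)>r$. We set
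$$
s(k)=\frac{\sigma^2\beta(k)^2}{2},\qquad \nu(k)=\frac{s'(k)}{s(k)}=\frac{2\beta'(k)}{\beta(k)},\qquad \bar r=r+\frac{\mu^2}{2\sigma^2},
$$
$$
\mathcal L_kw=s(k)w_{xx}+\big(\mu\beta(k)-a(k-x)\big)w_x-rw .
$$
The free boundary problem is
$$
\min\big(-\mathcal L_kw,\ w_x-1,\ \gamma w_x-w_k,\ \gamma w_x+w_k\big)=0. \tag{1}
$$
We write $f\asymp g$ when $f/g$ lies between two positive constants.

## 3 Solution of the Investment Model

### 3.1 A verification result

**Proposition 1.** *Let $W\ge0$ be continuous on $S$. Suppose that on $\{x>\gamma k\}$ the functions $W$ and $W_x$ are $C^1$, and that $\mathcal L_kW\le0$, $W_x\ge1$ and $|W_k|\le\gamma W_x$ there. Then $V^\gamma\le W$.*

**Proof:** Since $S$ is convex, the gradient inequalities show that $W$ drops by at least $\Delta Z$ at each jump. We apply Itô's formula, which needs no second derivative in $k$ because $K$ has finite variation. It shows that $e^{-rt}W(X_t,K_t)+\int_{[0,t]}e^{-ru}dZ_u$ is a nonnegative supermartingale up to the exit time from any compact subset of $S\cap\{x>\gamma k\}$. Let these subsets increase. $\diamond$

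**Remark 1.** If Assumption 2 is changed to $\mu\beta'(0)\le(1-\gamma)r$, the same proof applies to $W=x-\gamma k$, and immediate liquidation is optimal.

### 3.2 The costless benchmark

The next proposition, proved in the Appendix, describes the firm when $\gamma=0$. In it, $\kappa(x)$ is the best size for equity $x$, and $\Lambda_0$ is the risk-adjusted marginal return on assets.

**Proposition 2.** *There exist $0<b_-<b_0<b_+$, an increasing homeomorphism $\kappa$ of $(0,b_+]$, and $C^1$ functions $R_0,A_0$ on $(0,b_+]$ with the following properties. Evaluate $\beta,\beta',s,s'$ at $\kappa(x)$, and put $\Lambda_0=\mu\beta'-s'A_0$ and $E_0=R_0'-\Lambda_0$. Then:*

*(a) $R_0=\mu\beta-a(\kappa-x)-sA_0$, $\ R_0'=r+R_0A_0$, and $\Lambda_0$ belongs to the subdifferential $\partial a(\kappa-x)$.*

*(b) $\kappa\asymp x$, $\ R_0\asymp x$, $\ E_0\asymp1$, $\ sA_0\le R_0$ and $sA_0'=-E_0$.*

*(c) $A_0\asymp1/x$ on $(0,b_-]$ and $A_0(b_0)=0$. On $[b_-,b_+]$ we have $\kappa(x)=x$ and $0<\Lambda_0<r$.*

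Fix the functions constructed in the proof, and let $\xi=\kappa^{-1}$. Define $\hat v$ on $(0,b_+]$ by $r\hat v/\hat v'=R_0$ and $\hat v'(b_0)=1$, so that $A_0=-\hat v''/\hat v'$. Let $v$ equal $\hat v$ on $(0,b_0]$ and have slope one beyond $b_0$. We will show that $v=V^0$.

The loss due to adjustment costs is expressed through
$$
\ell=\sigma\beta(\kappa)\sqrt{2\Lambda_0\Big(1-\frac{\Lambda_0}{\alpha'(0)}\Big)^+},\qquad
\chi(x)=\int_0^x\frac{R_0\ell}{s}(y)\,\exp\Big(-\int_y^x\big(\tfrac{R_0}{s}-A_0\big)\Big)dy,
$$
$$
u(x)=v(x)\Big(\frac{\chi(b_0)}{R_0(b_0)}+\int_x^{b_0}\frac{r\chi}{R_0^2}\Big)\ \text{ for }x\le b_0,\qquad u(x)=u(b_0)\ \text{ for }x\ge b_0 .
$$
Since $\ell>0$ near $b_0$, we have $u>0$.

### 3.3 Optimal policies

We say that $V=V^\gamma$ has the *two-boundary form* if the following three properties hold.

1. $V$ is continuous on $S$ and concave in $x$. On $\{x>\gamma k\}$, the functions $V$ and $V_x$ are $C^1$ and (1) holds pointwise.
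2. There are $0<k^*<k^{**}$ and Lipschitz functions $\underline x,\overline x$ on $[0,k^{**}]$. Both equal $0$ at $0$ and $k^{**}$ at $k^{**}$, and $\underline x<\overline x$ in between. The slopes $\underline x'-\gamma$ and $\overline x'$ are bounded below by a positive constant.
3. The control regions are as follows.
   - *Continuation:* $\mathcal L_kV=0$ on $\mathcal C=\{0<k\le k^{**},\ \underline x(k)\le x\le\overline x(k)\}$.
   - *Disinvestment:* $V$ is a function $\Phi(x-\gamma k)$ where $k\ge k^{**}$ or $x\le\underline x(k)$.
   - *Investment:* $V$ is a function $\Psi(x+\gamma k)$ where $k\le k^*$ and $x\ge\overline x(k)$.
   - *Dividends:* $V_x=1$ if and only if $x\ge b(k)$. Here $b=\overline x$ on $[k^*,k^{**}]$, continued with slope $-\gamma$ to the left and slope $\gamma$ to the right.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\gamma_0,C>0$, depending on $r,\mu,\sigma,\alpha,\beta$, such that the following holds for $0<\gamma<\gamma_0$.*

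*(i) $V^\gamma$ has the two-boundary form. Moreover,*
$$
|\underline x(k)-\xi(k)|+|\overline x(k)-\xi(k)|\le C\gamma^{1/3}k,\qquad |k^*-b_0|+|k^{**}-b_0|\le C\sqrt\gamma .
$$

*(ii) From every state with $x>\gamma k$ there is an optimal strategy. It moves the state to $\mathcal C$ at time $0$ and then keeps it there with continuous controls. It sells assets only on $\underline x$, buys only on $\overline x$ when $K\le k^*$, and pays dividends only on $\overline x$ when $K\ge k^*$. Under this strategy $\tau_0=\infty$ almost surely.*

*(iii) For each $x>0$ and $k\ge0$ we have $V^0(x,k)=v(x)$ and, as $\gamma\to0$,*
$$
V^\gamma(x,k)=v(x)-\sqrt\gamma\,u(x)+o(\sqrt\gamma).
$$

For a firm of fixed size, expensive credit makes the value locally convex and can cause strategic default [13, Theorem 1]. Both effects disappear when assets can be sold cheaply enough. The firm never invests beyond $k^*$, and it sells any assets above $k^{**}$ at once.

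The firm is in debt exactly when $x<k$. The position of the two curves relative to the diagonal therefore determines its financing.

**Corollary 1.** *For all sufficiently small $\gamma>0$:*

*(a) We have $\underline x(k)<k<\overline x(k)$ on $[b_-,k^{**})$. A large firm borrows before it sells assets, and it pays dividends only when it holds cash.*

*(b) If $\mu\beta'(0)>2\bar r$, then $\underline x(k)>k$ on an interval $(0,k_1]$ independent of $\gamma$. A small firm sells assets before its cash runs out.*

*(c) If $\sup\Lambda_0<\alpha'(0)$, then $\overline x(k)>k$ on $(0,k^*]$, so the firm never borrows to invest. This is the case when $\alpha'(0)\ge\mu\beta'(0)$.*

*(d) If $\kappa(x)>x$ for some $x$, then $\overline x(k)<k$ on a subinterval of $(0,k^*)$, so the firm does borrow to invest. This is the case when*
$$
\mu^2-\frac{\alpha'(0)^2}{\beta'(0)^2}>\sigma^2\big(\mu\beta'(0)+\alpha'(0)-2r\big). \tag{2}
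$$

For example, (2) holds for $\mu=0.25$, $r=0.02$, $\sigma=0.3$, $\alpha'(0)=0.08$ and $\beta'(0)=1$.

The last result shows that $\gamma_0$ must depend on the technology.

**Theorem 2.** *Fix $r,\mu,\sigma,\alpha$ and $\gamma\in(0,1)$, and let $\beta(k)=1-e^{-Mk}$. For all sufficiently large $M$, the function $V^\gamma$ does not have the two-boundary form.*

## 4 Solving the free boundary problem

This section proves Theorem 1. Throughout, $\gamma$ is small and $0<k<b_+$. Constants depend only on $r,\mu,\sigma,\alpha,\beta$. The symbol $o(\cdot)$ refers to $\gamma\to0$. Until Section 4.5, all estimates are uniform in $k$. Note that $s\asymp k^2$ and $\nu\asymp1/k$.

We use net cash $m=x-k$ in place of $x$, which fixes the kink of the interest payment at $m=0$. For functions of $(m,k)$, a prime denotes $\partial_m$ and a dot denotes $\partial_k$ at fixed $m$. We write $a$ for $a(-m)$. The marginal interest rate $\lambda(m)=\alpha'(-m)1_{\{m<0\}}$ is nonincreasing. The functions of Proposition 2 are evaluated at $\xi(k)$, and we put
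$$
m_0=\xi(k)-k,\qquad J_k=[m_0-\gamma^{1/4}k,\ m_0+\gamma^{1/4}k].
$$

### 4.1 The Cauchy problem for the marginal value of assets

For a solution of $\mathcal L_kf=0$ with $f'>0$, set $R=rf/f'$, $A=-f''/f'$ and $\Lambda=\mu\beta'-s'A$. Then
$$
R=\mu\beta-a-sA,\quad R'=r+RA,\quad \Lambda=\nu(R+a)-\mu\beta',\quad \Lambda'=\nu(R'-\lambda). \tag{3}
$$
If $f$ depends on $k$, then $g=\dot f$ solves
$$
\mathcal L_kg=-s'f''-\mu\beta'f'. \tag{4}
$$
Since $\mathcal L_kf'=-\lambda f'$, the function $g=qf'$ solves (4) if and only if
$$
sq''+(R-sA)q'=G,\qquad\text{where } G=\lambda q-\Lambda. \tag{5}
$$
Solutions $q$ are $C^1$, and are $C^2$ away from $m=0$. The constraint $|V_k|\le\gamma V_x$ reads $|q-1|\le\gamma$.

Call a pair $(k,f)$ *eligible* if $\mathcal L_kf=0$, $f'(m_0)>0$, and
$$
\eta:=R(m_0)-R_0\quad\text{satisfies}\quad|\eta|<\gamma^{1/3}k .
$$
We parametrize $f$ by its Cauchy data $\theta\in\mathbb R^2$ at $m=0$. The eligible pairs form an open set of values of $(k,\theta)$.

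By (3), $R'=O(1)$ as long as $R=O(k)$. Hence, for an eligible pair, $f$ and $f'$ are positive on $J_k$, and on this interval
$$
R=R_0+o(k),\quad A=A_0+o(1/k),\quad \Lambda=\Lambda_0+o(1),\quad R'-\Lambda=E_0+o(1). \tag{6}
$$
We can also write (5) as
$$
(\omega q')'=\omega G/s,\qquad \omega(m)=\exp\int_{m_0}^m\frac{R-sA}{s}=1+o(1). \tag{7}
$$

**Lemma 1.** *Let $(k,f)$ be eligible. Let $q$ solve (5) and have a critical point in $J_k$ at which $|q-1|\le\sqrt\gamma$. Then on $J_k$ we have $q=1+O(\sqrt\gamma)$, $q'=o(1/k)$, $G=O(1)$, and*
$$
dG\le-\nu\,\big(E_0-G-o(1)\big)\,dm,\qquad s(A-q')'=-E_0+o(1). \tag{8}
$$
*There is a point $\bar m$ such that $G>0$ to its left, $G<0$ to its right, and*
$$
|\bar m-m_0|\le C\gamma^{1/3}k,\qquad |G(m)|\ge c\,|m-\bar m|/k. \tag{9}
$$
*Strictly between $m_0$ and $\bar m$ we have $|G|\le C\gamma^{1/3}$. If $k\ge b_-$, then $\bar m=m_0=0$ and $|G|\asymp1$.*

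**Proof:** In the variable $m/k$, equation (5) has bounded coefficients and $J_k$ has length $2\gamma^{1/4}$. Gronwall's lemma gives the first three estimates. As $\lambda$ is nonincreasing,
$$
dG\le\big(\lambda q'-\nu(R'-\lambda)\big)\,dm .
$$
By (6), $R'-\lambda=E_0-G+o(1)$, which gives the first part of (8). The second part follows from $sA'=\lambda-R'$ and $sq''=G+o(1)$.

By (8), once $G\le E_0/2$ it keeps decreasing, at rate at least $\nu E_0/3$. Proposition 2(a) gives $\lambda(m_0+)\le\Lambda_0\le\lambda(m_0-)$, and (3) gives $\Lambda(m_0)=\Lambda_0+\nu\eta$. Therefore
$$
G(m_0+)\le C\gamma^{1/3},\qquad G(m_0-)\ge-C\gamma^{1/3}.
$$
These facts yield $\bar m$, the bounds (9), and the bound between $m_0$ and $\bar m$. The last assertion follows from (6) and Proposition 2(c), since $\lambda\ge r$ for $m<0$ and $\lambda=0$ for $m>0$. $\diamond$

By (7), $\omega q'$ strictly increases up to $\bar m$ and strictly decreases afterwards. So $q$ has at most two critical points. If it has two, they lie on either side of $\bar m$, with $q'>0$ between them and $q'<0$ outside.

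**Lemma 2.** *For each eligible pair there are a unique solution $q$ of (5) and unique points $d<i$ in the interior of $J_k$ such that*
$$
q(d)=1-\gamma,\qquad q(i)=1+\gamma,\qquad q'(d)=q'(i)=0. \tag{10}
$$
*The Cauchy data $\Theta(k,\theta)$ at $m=0$ of the corresponding solution of (4) are $C^1$ in $(k,\theta)$, and $d,i$ are locally Lipschitz. Moreover,*
$$
i-d\le C\gamma^{1/3}k,\qquad q(m_0)=1+o(\sqrt\gamma),\qquad kq'(m_0)=kq'(\bar m)+o(\sqrt\gamma)=O(\sqrt\gamma). \tag{11}
$$

**Proof:** *Existence.* For $d\in J_k$, solve (5) with $q(d)=1-\gamma$ and $q'(d)=0$. The maximum of $q$ over the part of $J_k$ to the right of $d$ is continuous in $d$. It equals $1-\gamma$ when $d$ is the right endpoint. If $d<\bar m$, then (7) and (9) give
$$
q(\bar m)-q(d)\ge c(\bar m-d)^3/k^3 .
$$
When $d$ is the left endpoint, this is at least $c\gamma^{3/4}>2\gamma$. So for some interior $d$ the maximum equals $1+\gamma$. It is attained at a point $i$ with $d<\bar m<i$ and $q'(i)\ge0$. Integrating (7) backwards from $i$ gives $q(i)-q(\bar m)\ge c(i-\bar m)^3/k^3$. Hence $i-d\le C\gamma^{1/3}k$, so $i$ is interior and $q'(i)=0$.

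*Uniqueness.* Suppose there are two solutions, with $d_1<d_2$. The function $\lambda-\Lambda$ obeys the same differential inequality as $G$, so it cannot pass from negative to positive values. It is negative near $i_1$, where $q_1>1$, and positive near $d_2$, where $q_2<1$. Thus $d_2<i_1$. The difference $y=q_1-q_2$ then has $y(d_2)>0$ and $y'(d_2)>0$, and it solves $(\omega y')'=\omega\lambda y/s$. So $y(i_2)>0$, which contradicts $q_1\le1+\gamma$ to the right of $d_1$.

*Dependence on the parameters.* Parametrize the solutions of (4) by their Cauchy data $\zeta$. Then $q$ and $q'$ are $C^1$ in $(k,\theta,\zeta)$. At a solution of (10) and for nearby parameters, $q''$ is bounded away from zero near $d$ and near $i$. The local minimizer and maximizer are therefore unique and locally Lipschitz. By the envelope theorem, the two extreme values are $C^1$.

The derivative of this pair of values in $\zeta$ sends a solution $y$ of $(\omega y')'=\omega\lambda y/s$ to $(y(d),y(i))$. This map is injective because $\lambda\ge0$. The implicit function theorem and uniqueness give the claim.

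*Estimates.* On $[d,i]$ we have $(q'^2)'\le Cq'/k^2$, so $0\le q'\le C\sqrt\gamma/k$. By (7) and Lemma 1, $\omega q'$ varies by $O(\gamma^{2/3}/k)$ between $\bar m$ and $m_0$. This gives the last estimate in (11). One more integration gives $q(m_0)=1+O(\gamma^{5/6})$. $\diamond$

### 4.2 Existence of the investment and disinvestment boundaries

We now link the different sizes.

**Lemma 3.** *There is a family of eligible pairs $(k,f(\cdot,k))$, $0<k<b_+$, such that $\dot f=qf'$ with $q$ as in Lemma 2, and $|\eta(k)|\le C\sqrt\gamma\,k$. The functions $q$ and $q'$ are $C^1$ in $k$.*

**Proof:** The condition $\dot f=qf'$ is the differential equation $d\theta/dk=\Theta(k,\theta)$. Its right side is $C^1$ and positively homogeneous of degree one in $\theta$. Along a solution,
$$
\dot R=qR'-Rq'. \tag{12}
$$
Since $\xi$ is continuous and increasing, the chain rule for Stieltjes integrals gives
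$$
d\eta=(R'-R_0')\,d\xi+\big((q-1)R'-Rq'\big)\,dk,
$$
with the functions of $m$ evaluated at $m_0$. By (3), $R'-R_0'=-\eta(R_0-sA_0+\eta)/s$ at that point. Using $\eta^2/s=O(\gamma^{2/3})$ and (11), we obtain
$$
d\eta=-\Big(\frac{R_0}{s}-A_0\Big)\eta\,d\xi-R_0\,q'(\bar m)\,dk+o(\sqrt\gamma)(d\xi+dk). \tag{13}
$$
Since $R_0\ge sA_0$, it follows that $d|\eta|\le C\sqrt\gamma\,(d\xi+dk)$.

Start a solution at $k=1/n$ with $\eta=0$. It satisfies $|\eta|\le C\sqrt\gamma\,k$, which is stronger than eligibility. So $(k,\theta/|\theta|)$ stays in a compact set of eligible pairs while $k$ stays in a compact subset of $(0,b_+)$. By homogeneity, the solution extends to $[1/n,b_+)$.

Normalize it by $|\theta(b_0)|=1$. The Arzelà–Ascoli theorem gives a subsequence that converges locally uniformly on $(0,b_+)$. The limit is the required family. $\diamond$

The next lemma is the central estimate.

**Lemma 4.** *For this family, $1+d'(k)\asymp1$ and $1+i'(k)\asymp1$ almost everywhere.*

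**Proof:** Put $L=i-d$ and
$$
P=s''A_0-\mu\beta''=\sigma^2\beta'^2A_0-\beta''\Lambda_0/\beta'. \tag{14}
$$
By (3), (6) and (12), we have $s\dot A=\Lambda-\dot R=-E_0+o(1)$. Hence $\dot\Lambda=-P+\nu E_0+o(1/k)$. Also $\partial_k(R-sA)=2\dot R-\mu\beta'=O(1)$. Differentiating (5) in $k$ therefore gives
$$
s\dot q''+(R-sA)\dot q'-\lambda\dot q=P-\nu E_0-\nu G+o(1/k). \tag{15}
$$

By (10), $\dot q(d)=\dot q(i)=0$. Thus $|\dot q'|\le L\sup|\dot q''|$ and $|\dot q|\le L^2\sup|\dot q''|$ on $[d,i]$. As $L=o(k)$, the lower-order terms in (15) can be absorbed, and
$$
s\dot q''=P-\nu E_0-\nu G+o(1/k).
$$
Now differentiate $q'(d(k),k)=0$ from the side on which $d$ increases, and $q'(i(k),k)=0$ from the side on which $i$ decreases. At points of differentiability of $d$ and $i$, this gives
$$
\begin{aligned}
G(d+)\,d'&=-s\dot q'(d)=\int_d^i\frac{i-m}{L}\,s\dot q''\,dm,\\
|G(i-)|\,i'&=s\dot q'(i)=\int_d^i\frac{m-d}{L}\,s\dot q''\,dm .
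\end{aligned}\tag{16}
$$

Let $\Gamma$ be either $G(d+)$ or $|G(i-)|$. We claim that
$$
\int_d^i|G|\le CL\Gamma,\qquad \Gamma\ge(1-o(1))\,\frac{\nu E_0L}{2}. \tag{17}
$$
By (7), $\int_d^i\omega G=0$, so $\int G^+\asymp\int G^-$. By (8), $G^+\le CG(d+)$ and $G^-\le|G(i-)|$ on $(d,i)$. This proves the first bound, and shows that $\nu\int|G|=o(\Gamma)$.

Integrating (8) from each endpoint now gives, with the corresponding choice of $\Gamma$,
$$
\begin{aligned}
G(m)&\le(1+o(1))\Gamma-(1-o(1))\nu E_0(m-d),\\
-G(m)&\le(1+o(1))\Gamma-(1-o(1))\nu E_0(i-m).
\end{aligned}
$$
Integrating these inequalities against $\omega$ proves the second bound.

By (16) and (17), each of $1+d'$ and $1+i'$ has the form
$$
1-p+p\,\frac{P}{\nu E_0}+o(1),\qquad\text{with}\quad 0<p=\frac{\nu E_0L}{2\Gamma}\le1+o(1).
$$
For $k\le b_-$, Proposition 2 and (14) give $P/(\nu E_0)\asymp1$, and the result follows. For $k\ge b_-$, Lemma 1 gives $\Gamma\asymp1$, so $p=o(1)$ and the slope is $1+o(1)$. $\diamond$

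We stop this family when it ceases to be concave at $i$. By (6), $A(i(k),k)>0$ for $k\le b_-$. For $k\ge b_-$, the bound $|G|\asymp1$ gives $-d\asymp i\asymp\sqrt\gamma$. Together with Lemma 3, this yields $A(i(k),k)=A_0(k)+O(\sqrt\gamma)$.

Since $A_0(b_0)=0$ and $A_0'<0$, the function $A(i(k),k)$ has a first zero $k^*$, and $k^*=b_0+O(\sqrt\gamma)$. We multiply the family by a constant so that $f'(i(k^*),k^*)=1$, and keep it for $k\le k^*$.

### 4.3 Existence of the dividend boundary

For $k>k^*$ the upper endpoint, still denoted by $i$, becomes a dividend barrier. Put $\varrho=\mu\beta'(b_0)/r$. By Proposition 2(c), $0<\varrho<1$.

**Lemma 5.** *The functions $f,q,d,i$ extend continuously to an interval $[k^*,k^{**}]$ of length $O(\sqrt\gamma)$, with $d(k^{**})=i(k^{**})=0$. On $(k^*,k^{**})$ the pairs are eligible, $d<0<i$, $\dot f=qf'$, and*
$$
f'(i)=1,\quad f''(i)=0,\quad q(d)=1-\gamma<q(i)<1+\gamma,\quad q'(d)=q'(i)=0 .
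$$
*Moreover, $d'\asymp1$ and $1+i'=\varrho+o(1)$.*

**Proof:** Take $|k-b_0|<\gamma^{2/5}$ and $0<i<\gamma^{2/5}$. Let $f$ solve $\mathcal L_kf=0$ with $f(i)=\mu\beta(k)/r$ and $f'(i)=1$. Then $f''(i)=0$ and $\eta=O(\gamma^{2/5})$, so the pair is eligible.

For $|Q-1|\le\sqrt\gamma$, solve (5) with $q(i)=Q$ and $q'(i)=0$. By Lemma 1, $q$ has exactly one other critical point $d$, with $-d\asymp i$ and $Q-q(d)\asymp i^2$. As in Lemma 2, the minimum value $q(d)$ is $C^1$ in $(k,i,Q)$. Its derivative in $Q$ is at least one, because $\lambda\ge0$. Since $i^2=o(\sqrt\gamma)$, there is a unique $Q(k,i)$ for which $q(d)=1-\gamma$, and this function is $C^1$.

At $(k^*,i(k^*))$ this construction returns the functions of Section 4.2, with $Q=1+\gamma$. Starting from that point, solve
$$
i'=\mu\beta'(k)/r-Q(k,i). \tag{18}
$$
The right side is $\varrho-1+o(1)$. So $i$ reaches zero at some $k^{**}=k^*+O(\sqrt\gamma)$, and there $d\to0$ and $Q\to1-\gamma$.

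Differentiating the two conditions that define $f$ gives $\dot f(i)=Q$ and $\dot f'(i)=0$. Thus $\dot f$ and $qf'$ solve (4) with the same Cauchy data, and they coincide.

Equation (15) still holds. We have $\dot q(d)=0$ and $-\dot q'(i)=G(i)i'/s\asymp1$. Hence $\dot q''=O(1)$, and $-\dot q'\asymp1$ on the short interval $[d,i]$. It follows that
$$
\frac{d}{dk}\,q(i(k),k)=\dot q(i)<0,\qquad d'=-\frac{s\dot q'(d)}{G(d)}\asymp1 .
$$
The first inequality gives $q(i)<1+\gamma$. $\diamond$

### 4.4 The value function and the optimal strategy

Set $\underline x=k+d$ and $\overline x=k+i$. By (9), (11) and Lemmas 4 and 5, these curves have the slopes and the location stated in Theorem 1(i).

By (8), $A-q'$ is strictly decreasing in $m$. Therefore
$$
A>A(i)+q'\ge0\quad\text{on }[d,i). \tag{19}
$$

Define $W(x,k)=f(x-k,k)$ on $\mathcal C$. Define $\Phi$ and $\Psi$ by
$$
\begin{aligned}
\Phi(\underline x(k)-\gamma k)&=W(\underline x(k),k),&&0<k\le k^{**},\\
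\Psi(\overline x(k)+\gamma k)&=W(\overline x(k),k),&&0<k\le k^*,
\end{aligned}
$$
and continue both with slope one. Let $W=\Phi(x-\gamma k)$ in the disinvestment region and $W=\Psi(x+\gamma k)$ in the investment region. For $k^*\le k\le k^{**}$ and $x\ge\overline x(k)$, let
$$
W=x-\overline x(k)+\mu\beta(k)/r. \tag{20}
$$

**Proposition 3.** *The function $W$, extended by zero on $x=\gamma k$, has all the properties of the two-boundary form.*

**Proof:** *Regularity.* On $\mathcal C$, in the variables $(x,k)$,
$$
W_k=(q-1)W_x,\qquad W_{xk}=q'W_x+(q-1)W_{xx}.
$$
Along the lower curve, the derivatives of $W$ and $W_x$ are therefore $(\underline x'-\gamma)W_x$ and $(\underline x'-\gamma)W_{xx}$. Hence $\Phi'=W_x$ and $\Phi''=W_{xx}$ at corresponding points. The same argument applies to $\Psi$. The affine continuations are $C^2$, because $W_x=1$ and $W_{xx}=0$ at the junctions.

In (20), equation (18) gives $W_k=Q-1$. This equals $\gamma$ at $k^*$ and $-\gamma$ at $k^{**}$. So $W,W_x,W_k,W_{xx},W_{xk}$ agree across all interfaces, and $W$ and $W_x$ are $C^1$.

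*Gradient constraints.* By (19) and the definition of $k^*$, we have $W_{xx}<0$ for $x<b(k)$. For $x\ge b(k)$ we have $W_x=1$. Thus $W_x\ge1$, with equality exactly when $x\ge b(k)$. Since $|q-1|\le\gamma$ on $[d,i]$, we also have $|W_k|\le\gamma W_x$.

*Boundary values.* Near zero, $\Phi'(y)/\Phi(y)=r/R\ge c/y$, so $\Phi(0+)=0$. Moreover $W$ is nondecreasing in the direction $(\gamma,1)$, so $0\le W\le\Phi(x-\gamma k)$. Hence $W$ is continuous on $S$.

*The inequality $\mathcal L_kW\le0$.* In the disinvestment region, $R=rW/W_x$ and $A=-W_{xx}/W_x$ are constant on each line $x-\gamma k=y$. On such a line,
$$
\frac{\mathcal L_kW}{W_x}=\psi(k):=\mu\beta(k)-a\big((1-\gamma)k-y\big)-s(k)A-R .
$$
Since $A\ge0$, the function $\psi$ is concave in the variable $\beta(k)$.

If $y<(1-\gamma)k^{**}$, the line starts on the lower curve. There $\psi=0$ and its right derivative is $-G(d-)<0$. So $\psi\le0$ for all larger $k$.

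If $y\ge(1-\gamma)k^{**}$, then $A=0$ and $R=\mu\beta(k^{**})+r(y-(1-\gamma)k^{**})$. Using $a(l)\ge rl$ and $\varrho<1$, we get, for $k\ge k^{**}$,
$$
\psi(k)\le\big(\mu\beta'(k^{**})-r(1-\gamma)\big)(k-k^{**})\le0 .
$$

In the investment region with $x<b(k)$, argue in the same way on the lines $x+\gamma k=\text{const}$. On the upper curve, the corresponding function vanishes and has left derivative $-G(i+)>0$. So it is nonpositive for all smaller $k$.

At all remaining points, $W_x=1$, $W_{xx}=0$ and $rW\ge\mu\beta(k)$. $\diamond$

By Proposition 1, $V^\gamma\le W$. The next result completes the proof of parts (i) and (ii) of Theorem 1.

**Proposition 4.** *The strategy described in Theorem 1(ii) exists, avoids bankruptcy, and has value $W$.*

**Proof:** At time zero, a firm in the disinvestment region sells until it reaches the lower curve. If $x\ge b(k)$, it stops at size $k^{**}$ instead. A firm in the investment region buys until it reaches the upper curve or size $k^*$. Any equity above $\overline x$ is then paid out. The state is now in $\mathcal C$, and $W$ has dropped by exactly the dividend.

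We use three rules. Each is written with its starting time taken as zero, in terms of cumulative earnings
$$
dN=\beta(K)(\mu\,dt+\sigma\,dB)-a(K-X)\,dt,\qquad N_0=0. \tag{21}
$$
Let $\underline\kappa$ be the inverse of $\underline x(k)-\gamma k$ on $[0,k^{**}]$. Let $\overline\kappa$ be the inverse of $\overline x(k)+\gamma k$ on $[0,k^*]$. Continue both by constants. They are Lipschitz.

*Lower rule.* Put $Z=0$, $\ Y:=X-\gamma K=Y_0+N$, and $K_t=K_0\wedge\min_{[0,t]}\underline\kappa(Y)$.

*Upper rule, for $K_0\le k^*$.* Put $U:=X+\gamma K=U_0+N-Z$, where
$$
Z_t=\max_{[0,t]}\big(U_0+N-\overline x(k^*)-\gamma k^*\big)^+,\qquad K_t=K_0\vee\max_{[0,t]}\overline\kappa(U).
$$

*Corner rule, for $K_0>k^*$.* Put $Y:=X-\gamma K=Y_0+N-Z$, where
$$
K_t=K_0\wedge\min_{[0,t]}\big(\underline\kappa(Y)\vee k^*\big),\qquad Z_t=\max_{[0,t]}\big(Y_0+N-\overline x(K)+\gamma K\big)^+ .
$$
As in Harrison and Reiman [6], this is a fixed point problem for $Z$. By Lemma 5, it is a contraction in the supremum norm, with constant at most $(\varrho+o(1))/(1-\gamma)<1$.

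Under each rule, $(X,K,Z)$ is a nonanticipative Lipschitz functional of the continuous path $N$. After truncating $a$ outside the range met in $\mathcal C$, the coefficients of (21) are bounded nonanticipative Lipschitz functionals. Such an equation has a unique strong solution [16, Theorem IX.2.1].

If $K_0>k^*$, use the corner rule until $K$ reaches $k^*$. Once $K\le k^*$, use the lower rule until the upper curve is hit, then the upper rule until the lower curve is hit, and so on. Let $T_n$ be the first time at which $K\le1/n$. For $1/n\le k\le k^*$, the curves are a fixed distance apart. Each crossing therefore needs an oscillation of earnings of fixed size, and the switching times cannot accumulate before $T_n$.

Up to $T_n$, Itô's formula gives
$$
dW(X,K)=rW\,dt+\sigma\beta(K)W_x\,dB-dZ. \tag{22}
$$
On $\mathcal C$, the ratio $\beta W_x/W=r\beta/R$ is bounded. Dividends are paid only where $W\ge\mu\beta(k^*)/r$, and they never exceed initial equity plus earnings. Thus $\log W(X,K)$ cannot tend to $-\infty$ in finite time. Since $W$ vanishes at the origin, $T_n\to\infty$ and $\tau_0=\infty$.

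Finally, $W$ is bounded on $\mathcal C$. Discounting (22) and taking expectations shows that the strategy has value $W$. $\diamond$

### 4.5 The value lost to adjustment costs

We now prove Theorem 1(iii). Fix $k$ and use the family of Lemma 3. Multiplying $sq''=G+o(1)$ by $q'$ and integrating gives
$$
\frac s2\,q'(\bar m)^2=\int_d^{\bar m}G\,dq+o(\gamma)=\int_{\bar m}^i|G|\,dq+o(\gamma).
$$
If $\Lambda_0=0$, then $G\ge-o(1)$ on $J_k$. If $\Lambda_0\ge\alpha'(0)$, then $\Lambda_0=\alpha'(-m_0)$ and $G\le o(1)$ on $J_k$. In both cases $q'(\bar m)=o(\sqrt\gamma)$.

Otherwise $m_0=0$, and $G$ tends to $\alpha'(0)-\Lambda_0$ on the left and to $-\Lambda_0$ on the right. The two increments of $q$ sum to $2\gamma$, so
$$
\frac s2\,q'(\bar m)^2=2\gamma\Lambda_0\big(1-\Lambda_0/\alpha'(0)\big)+o(\gamma).
$$
In every case, $sq'(\bar m)/\sqrt\gamma\to\ell$.

By (11), $R_0q'(\bar m)/\sqrt\gamma$ is bounded. Also $\xi(k)=k$ on the open set where $\ell>0$. Variation of constants in (13) and dominated convergence then give, uniformly in $k$,
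$$
\eta(k)=-\sqrt\gamma\,\chi(\xi(k))+o(\sqrt\gamma).
$$

Let $\varphi(k)=f(m_0(k),k)$. Then
$$
d\log\varphi=\frac{r}{R_0+\eta}\big(d\xi+(q(m_0)-1)\,dk\big).
$$
Hence, for $k$ bounded away from zero,
$$
d\log\frac{\varphi}{\hat v\circ\xi}=\sqrt\gamma\,\frac{r\chi}{R_0^2}\,d\xi+o(\sqrt\gamma)(d\xi+dk).
$$
At $k^*$ we have $m_0=0$. There $f'(0)=1+O(\gamma)$, because $f'(i)=1$, $f''(i)=0$ and $i=O(\sqrt\gamma)$. Likewise $\hat v'(k^*)=1+O(\gamma)$. So $\varphi/\hat v=1+\eta/R_0+O(\gamma)$ at $k^*$. Integrating back from $k^*$, we get, for fixed $x<b_0$,
$$
\begin{aligned}
\varphi(\kappa(x))&=v(x)-\sqrt\gamma\,u(x)+o(\sqrt\gamma),\\
\varphi(k^*)&=\hat v(k^*)-\sqrt\gamma\,u(b_0)+o(\sqrt\gamma).
\end{aligned}
$$

On compact subsets of $\{x>0\}$, the derivatives $W_x=rW/R$ and $W_{xx}=-AW_x$ are bounded uniformly in $\gamma$. The point $m_0$ lies within $O(\gamma^{1/3})$ of $[d,i]$, where $W$ and $f$ agree. Hence
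$$
W(x,\kappa(x))=\varphi(\kappa(x))+O(\gamma^{2/3})\qquad\text{for }x<b_0 .
$$
For $x\ge b_0$, both $W(x,k^*)-\varphi(k^*)$ and $v(x)-\hat v(k^*)$ equal $x-k^*+O(\gamma)$. Changing the size changes $W$ by $O(\gamma)$, since $|W_k|\le\gamma W_x$. This proves the expansion.

It remains to identify $V^0$. A firm without adjustment costs can copy any strategy and pay the saved costs as dividends. So $V^0\ge V^\gamma$, and letting $\gamma\to0$ gives $V^0\ge v$.

Conversely, $v$ is concave and $C^2$, with $v'\ge1$ and $v(0+)=0$. For $x<b_0$, the quantity $\mathcal L_kv(x)$ is concave in $\beta(k)$. By Proposition 2(a), its maximum is zero, attained at $\kappa(x)$. For $x\ge b_0$, the inequality $a(l)\ge\mu\beta'(b_0)l$ gives
$$
\mathcal L_kv\le(\mu\beta'(b_0)-r)(x-b_0)\le0 .
$$
Proposition 1 gives $V^0\le v$. $\diamond$

## 5 Steep technologies

We prove Theorem 2. When $\beta'$ falls quickly, the interval of inaction widens so fast that its lower end cannot keep increasing.

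For $0\le z\le\mu/2$, put
$$
\Xi(z)=\int_z^{\mu-z}\Big(\frac1{T(z)}-\frac1{T(y)}\Big)dy,\qquad\text{where } T(y)=r+\frac{2y(\mu-y)}{\sigma^2}.
$$
The function $\Xi$ decreases strictly to $\Xi(\mu/2)=0$. Define $k_1$ and $k_2$ by $\beta(k_1)=3/4$ and $\beta'(k_2)\Xi(\mu/4)=2\gamma$. For large $M$ we have $k_1<k_2$, and $k_2\to0$ as $M\to\infty$.

Suppose that $V=V^\gamma$ has the two-boundary form. Put $R=rV/V_x$, $A=-V_{xx}/V_x\ge0$ and $q=1+V_k/V_x$. Then (3) and (5) hold in $\mathcal C$, and $|q-1|\le\gamma$. By the assumed regularity, $q'=0$ on both curves.

*Step 1: $k^{**}>k_2$.* By (3), $RA\le\mu^2/(2\sigma^2)$ on $\mathcal C$. This bound extends to the other regions, because $(R,A)$ is constant along trading lines and $A=0$ in the dividend region. Thus $r\le R_x\le\bar r$ and $R\le\bar rx$.

At the point $(k^{**},k^{**})$ this gives $\mu\beta(k^{**})\le\bar rk^{**}$. But $\beta(k)/k\ge3/(4k_2)$ for $k\le k_2$. So $k^{**}>k_2$ when $M$ is large.

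*Step 2: the interval of inaction at $k\in\{k_1,k_2\}$.* Where $x<k$ we have $R+a=O(k_2)$. Then $\Lambda<0$ by (3), and so $G>0$. Put $x_1=\max(\underline x(k),k)$. It follows that $x_1<\overline x(k)$ and $q'(x_1)\ge0$.

On $[x_1,\overline x(k)]$ the firm has no debt, and $z=R/\beta$ satisfies $\beta z'=T(z)>0$. By (3) and (5), both $R'$ and $q'+\beta'/\beta$ solve the linear equation $sy'=(\mu\beta-2R)y$. They are therefore proportional. With $z_1=z(x_1)$, we obtain
$$
q'\ge\frac{\beta'}{\beta}\Big(\frac{T(z)}{T(z_1)}-1\Big), \tag{23}
$$
with equality if $x_1=\underline x(k)$.

Suppose that $\underline x(k)<k$. Then $z_1=O(k_2)<\mu/4$. By (23), $q'$ cannot vanish until $z$ reaches $\mu-z_1$. By then $q$ has increased by at least $\beta'(k)\Xi(z_1)>2\gamma$, which is impossible.

So equality holds in (23). The condition $q'(\overline x)=0$ now forces $z_1<\mu/2$ and $z(\overline x)=\mu-z_1<\mu$. Hence $A>0$ at $\overline x(k)$, and this is not a dividend point. Thus $k<k^*$ and $q(\overline x)=1+\gamma$. Integrating (23) gives
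$$
\beta'(k)\,\Xi(z_1)=2\gamma .
$$

*Step 3: the contradiction.* At $k_2$ we get $z_1=\mu/4$, so $R(\underline x(k_2),k_2)\le\mu/4$. At $k_1$ we have $\beta'=M/4$, so $z_1\to\mu/2$ and $R(\underline x(k_1),k_1)\to3\mu/8$.

Along the lower curve, however, $R$ is the increasing function $r\Phi/\Phi'$ evaluated at the increasing function $\underline x(k)-\gamma k$. Since $k_1<k_2$, this is a contradiction for large $M$. $\diamond$

## 6 Appendix

### 6.1 Proof of Proposition 2

For $x,R>0$, let
$$
\mathcal A(x,R)=\max_{k>0}\frac{\mu\beta(k)-a(k-x)-R}{s(k)} .
$$
The ratio tends to $-\infty$ as $k\to0$ and as $k\to\infty$, locally uniformly in $(x,R)$. So $\mathcal A$ is continuous. Also $R\mathcal A\le\mu^2/(2\sigma^2)$.

Solve $R'=r+R\mathcal A^+(x,R)$ from $R(1/n)=r/n$ by Peano's theorem, and let $n\to\infty$ along a subsequence. We obtain a solution $R_0$ on $(0,\infty)$ with $rx\le R_0\le\bar rx$. Put $A_0=\mathcal A(x,R_0)$.

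*Step 1: behavior at zero.* Put $R=tx$ and substitute $k=Ry$. As $x\to0$, the function $R\mathcal A^+$ converges uniformly for $t\in[r,\bar r]$ to
$$
H(t)=\sup_{y>0}\frac{2\big(\mu\beta'(0)y-\alpha'(0)(y-1/t)^+-1\big)^+}{\sigma^2\beta'(0)^2y^2}.
$$
Indeed, the convergence is uniform for $y$ in compact subsets of $(0,\infty)$. Values $y\le1/(\mu\beta'(0))$ contribute nothing, and values $y\ge y_1$ contribute at most $2\mu R/(\sigma^2\beta(Ry_1))$.

The function $H$ is continuous and nonincreasing. Taking $y=1/r$ shows that $H(r)>0$. So there is $t_0\in(r,\bar r]$ with $t_0=r+H(t_0)$. The monotonicity of $H$ gives $\frac{d}{dx}|R_0-t_0x|\le o(1)$ as $x\to0$. Therefore
$$
R_0/x\to t_0,\qquad R_0'\to t_0,\qquad xA_0\to1-r/t_0>0. \tag{24}
$$
Let $b_0$ be the first zero of $A_0$. It is finite, because $R_0\ge rx$ and $\beta$ is bounded.

*Step 2: the maximizer.* On $(0,b_0)$ we have $R_0=h(x,A_0)$, where
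$$
h(x,A)=\max_k\{\mu\beta(k)-a(k-x)-s(k)A\}.
$$
For $A>0$, the expression in braces is strictly concave in $\beta(k)$. Its maximizer $\kappa(x)>0$ is therefore unique and continuous, and it satisfies $\Lambda_0\in\partial a(\kappa-x)$.

Substituting $k=x+l$, the envelope theorem shows that $h$ is $C^1$, with $h_x=\Lambda_0$ and $h_A=-s$. Hence $A_0$ is $C^1$ and $sA_0'=-E_0$.

From $R_0\le\mu\beta(\kappa)$ we get $\kappa\ge cx$. From $\Lambda_0\ge0$ we get $\sigma^2\beta(\kappa)A_0\le\mu$, so $\kappa\le Cx$ near zero by (24).

Concavity of $\beta$ gives $\mu\beta-2sA_0=\Lambda_0\beta/\beta'\ge\Lambda_0\kappa$. Convexity of $a$ gives $a(\kappa-x)\le\Lambda_0(\kappa-x)$. Together they yield
$$
R_0\ge\Lambda_0x+sA_0 .
$$
In particular $sA_0\le R_0$ and $E_0\ge R_0'-R_0/x+sA_0/x$. By (24), $\liminf_{x\to0}E_0>0$.

*Step 3: $E_0$ stays away from zero.* Let $(0,x_1)$ be the largest initial subinterval of $(0,b_0)$ on which $E_0>0$. There $A_0$ is strictly decreasing.

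It follows that $\kappa$ is strictly increasing. Indeed, suppose that $x<y$ and $\kappa(y)\le\kappa(x)$. The formula $\Lambda_0=\beta'(\mu-\sigma^2\beta A_0)$ gives $\Lambda_0(y)>\Lambda_0(x)$. Monotonicity of $\partial a$ gives the opposite inequality.

With $P\ge0$ as in (14), we have
$$
d\Lambda_0=-P\,d\kappa+\nu E_0\,dx,\qquad R_0''=R_0'A_0-R_0E_0/s .
$$
Thus $dE_0\ge-(\nu+R_0/s)E_0\,dx$. The coefficient is bounded when $x$ is bounded away from zero. Gronwall's lemma and Step 2 give $\inf_{(0,x_1)}E_0>0$, so $x_1=b_0$. Also $E_0\le\bar r$.

*Step 4: continuation past $b_0$.* As $x\to b_0$, we have $A_0\to0$ and $R_0'\to r$. Hence $0<\Lambda_0\le r-c$ near $b_0$. Since $\alpha'(0)\ge r$, this forces $\kappa(x)=x$ there.

So near $b_0$ the function $R_0$ solves $R'=r+R(\mu\beta(x)-R)/s(x)$. Redefine it to the right of $b_0$ by this equation, with $\kappa(x)=x$ and $A_0=(\mu\beta-R_0)/s$. The identities in (a) and (b) remain true. By continuity, so do the inequalities, once $b_-$ and $b_+$ are close enough to $b_0$. $\diamond$

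### 6.2 Proof of Corollary 1

Part (a) is the inequality $d<0<i$ of Section 4.

For (b), take $x$ small. Since $R_0\le\bar rx$, the root of $\beta(k)=2R_0(x)/\mu$ is at most $(1-c)x$. This root maximizes $(\mu\beta-R_0)/s$ and involves no debt, so it equals $\kappa(x)$. Theorem 1(i) gives the result.

For (c), estimate (6) gives $G>0$ on $J_k\cap\{m<0\}$. Hence $i>\bar m\ge0$. If $\alpha'(0)\ge\mu\beta'(0)$, the hypothesis holds because $\beta A_0\ge c$ on $(0,b_-]$ and $\Lambda_0<r$ on $[b_-,b_+]$.

The first assertion of (d) follows from Theorem 1(i). For the second, suppose that $\kappa(x)\le x$ for all $x$. Then $a=0$ and $0\le\Lambda_0\le\alpha'(0)$, and Proposition 2(a) gives
$$
R_0=\frac{\beta}{2}\Big(\mu+\frac{\Lambda_0}{\beta'}\Big),\qquad R_0'=r+\frac{\mu^2-\Lambda_0^2/\beta'^2}{2\sigma^2}.
$$
Letting $x\to0$ and using (24), we obtain
$$
r+\frac{\mu^2-\alpha'(0)^2/\beta'(0)^2}{2\sigma^2}\le t_0\le\frac{\mu\beta'(0)+\alpha'(0)}{2}.
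$$
This contradicts (2). $\diamond$
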